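# Sharp Finite Sample Error Bound for Parzen Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Peng and Riedel bounded the squared error of Gaussian Parzen Windows under a hypothesis taken from the theory of regularized least squares (RLS). Their bound does not tend to zero as the sample grows. We determine the worst-case error under the same hypothesis, for arbitrary bounded input distributions. With $m$ samples in dimension $n$, the normalized Parzen Windows function with the best width has squared error of order

$$\min\{1,\ (4/3)^{n/4}\,n^{-1/2}\,m^{-1/(n+1)}\},$$

and the excess error of the classifier has the order of its square root. The upper and lower bounds agree up to factors that depend on neither $m$ nor $n$. Thus Parzen Windows needs $(4/3)^{(1+o(1))n^2/4}$ samples on a class where the sample size needed by RLS does not depend on $n$. We prove the corresponding result for every source exponent $0<r\le 1/2$, and show that choosing the width from the data cannot improve the exponent of $m$.

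## Introduction

The Parzen Windows classifier labels a point by a vote of the training data, with weights that decay with distance (Parzen 1962). It has one parameter and needs no training. RLS builds its decision function from the same kernels, but solves a linear system for their coefficients. It is natural to ask how much accuracy is lost by skipping that step.

Zhang, Peng, and Riedel (2005) studied this question under the *source condition* $\|L_k^{-1/4}f_\rho\|<\infty$ of learning theory (Cucker & Smale 2002). They treated Parzen Windows as an approximation to RLS. This requires heavy regularization, and the resulting bound stays away from zero.

Bounds that tend to zero are known under other hypotheses. For Lipschitz targets and bounded inputs, the box window has squared error $O(m^{-2/(n+2)})$ (Györfi et al. 2002, Theorem 5.2). Conn and Li (2019) extend that analysis to the Gaussian window. Classification rates are known under smoothness combined with density or margin conditions (Kohler & Krzyżak 2007; Pan et al. 2008; Döring, Györfi, & Walk 2015). These results need pointwise smoothness, which the source condition above does not control. For growing dimension, Zavatone-Veth and Pehlevan (2024) analyze uniform inputs on a sphere by methods of statistical physics, and note the lack of rigorous error bounds in that regime.

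This paper gives the exact order of the error under the source condition, in both sample size and dimension. The contributions are: (1) an explicit bound for every width, which tends to zero when the width is tuned (Lemma 5 and Theorem 6); (2) a matching lower bound, which shows that the logarithm of the required sample size is quadratic in the dimension when $r<1/2$ (Theorem 10(a)); (3) a nearly matching lower bound for all widths at once, which covers cross-validation (Theorem 10(b)).

## Parzen Windows

Let $(x_i,y_i)$, $i=1,\dots,m$, be drawn independently from a distribution $\rho$ on $\mathbb R^n\times\{-1,1\}$. Write $\mu$ for the distribution of $x$, $f_\rho(x)=\mathbb E(y\mid x)$ for the target, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. Let

$$k_\sigma(x,z)=e^{-|x-z|^2/\sigma^2},\qquad F_\sigma(x)=\sum_i y_ik_\sigma(x,x_i).$$

The Parzen Windows classifier is $\operatorname{sign}F_\sigma$. Its error probability exceeds the Bayes error by

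$$\mathcal E(\sigma)=\int |f_\rho|\,\mathbf 1\{\operatorname{sign}F_\sigma\ne\operatorname{sign}f_\rho\}\,d\mu .$$

Every function $f$ with the same sign as $F_\sigma$ gives this classifier, and satisfies

$$\mathcal E(\sigma)\le\|f-f_\rho\|. \tag{1}$$

We use the normalization of Nadaraya (1964) and Watson (1964),

$$f_\sigma(x)=F_\sigma(x)\Big/\sum_i k_\sigma(x,x_i).$$

Zhang, Peng, and Riedel divide $F_\sigma$ by a constant instead. No vanishing bound is possible for that choice. To see this, take two points with masses $1/4,3/4$ and target values $a,-a$, where $a>0$, and let $\theta$ be their kernel value. At these points $F_\sigma/m$ converges, uniformly in $\sigma$, to $a(1-3\theta)/4$ and $-a(3-\theta)/4$. Since $1-3\theta\le(3-\theta)/3$, no positive multiple of $F_\sigma$ approaches the target.

Our lower bounds are proved for $\mathcal E(\sigma)$. By (1), they apply to every positive normalization.

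## Regularized Least Squares Method

The source condition refers to one fixed Gaussian kernel. After rescaling the inputs, this is $k=k_1$. Put $L_kf(x)=\int k(x,z)f(z)\,d\mu(z)$. Fix $0<r\le1/2$, $R>0$ and $R_X\ge1$. Let $\mathcal P$ be the class of distributions with $|x|\le R_X$ almost surely and

$$f_\rho=L_k^rg\quad\text{for some } g \text{ with }\|g\|\le R. \tag{2}$$

On this class the RLS solution $f_{\lambda,z}$, with a suitable regularization parameter $\lambda$, satisfies

$$\|f_{\lambda,z}-f_\rho\|\le C\log(4/\delta)\,m^{-r/2} \tag{3}$$

with probability at least $1-\delta$, where $C$ depends only on $R$ (Smale & Zhou 2007). We use (3) only for comparison.

Theorem 4 of Zhang, Peng, and Riedel has $r=1/4$. Its right side is at least $2\lambda^{1/2}\|L_k^{-1/4}f_\rho\|^2$ for some $\lambda>(\|K\|_\infty-2)/m$, where $K$ is the kernel matrix. Now $\|K\|_\infty$ is at least the largest eigenvalue of $K$. Testing $K$ on the top eigenfunction of $L_k$ and using the law of large numbers gives $\liminf\lambda\ge\|L_k\|$. In the limit, their bound is therefore at least $2\|f_\rho\|^2$, which is twice the error of the zero function.

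Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $k_\sigma$ on $\mathbb R^n$, with norm $\|\cdot\|_\sigma$. For $\sigma=1$ write $\mathcal H_k$ and $\|\cdot\|_k$. We need the following standard facts (see Steinwart & Christmann 2008, Chapter 4, for background).

First, $L_k^{1/2}$ maps the unit ball of $L^2(\mu)$ onto the unit ball of $\mathcal H_k$, with functions identified when they agree $\mu$-almost everywhere. Hölder's inequality in an eigenbasis of $L_k$ then gives

$$\|L_k^{-r}v\|\le\|v\|^{1-2r}\|v\|_k^{2r},\qquad v\in\mathcal H_k. \tag{4}$$

Second, differentiating the kernel gives, for unit vectors $\eta$,

$$|\partial_\eta v|\le\sqrt2\,\|v\|_k,\qquad|\partial_\eta^2v|\le\sqrt{12}\,\|v\|_k. \tag{5}$$

Third, if $t$ is a coordinate of $x$, the power series of the kernel gives

$$\|t^je^{-|x|^2}\|_k^2=j!/2^j. \tag{6}$$

Finally, $\|v\|_\sigma^2=(2\pi)^{-n}\int|\hat v|^2/\hat k_\sigma$. For an orthonormal basis $(\eta_i)$ and $0<b_i\le1$, a Gaussian integral gives

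$$\Big\|\exp\Big(-\sum_i b_i\langle\eta_i,\cdot-z\rangle^2/\sigma^2\Big)\Big\|_\sigma^2=\prod_i\big(b_i(2-b_i)\big)^{-1/2}. \tag{7}$$

## Parzen Windows as Approximation to an Averaging Operator

We compare $f_\sigma$ with its limit for large samples. Fix $\sigma$ and define

$$Z(x)=\int k_\sigma(x,z)\,d\mu(z),\qquad W(x,z)=\frac{k_\sigma(x,z)}{Z(x)},$$

$$Pf(x)=\int W(x,z)f(z)\,d\mu(z),\qquad H(z)=\int W(x,z)\,d\mu(x).$$

The probability measure $d\Pi=W(x,z)\,d\mu(x)\,d\mu(z)$ has marginals $\mu$ and $H\mu$. Thus $H(z)$ measures the influence of $z$ on the votes. We call a point of large influence a *hub*, as in the nearest neighbor literature (Radovanović, Nanopoulos, & Ivanović 2010).

The next two lemmas are tools, and we make no claim of novelty for them. The first is a form of Schur's test. Bounding $H$ is the method of Stone (1977) and of Devroye and Krzyżak (1989); Aldaz (2018) gives sharp bounds for box windows. The quantity $\int Z^{-1}d\mu$ is the diversity of order zero of Leinster and Roff (2021), and Meckes (2015) relates maximum diversity to Hilbert space norms.

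**Lemma 1** *For every $v\in\mathcal H_\sigma$, we have $\int v^2Z^{-1}d\mu\le\|v\|_\sigma^2$.*

**Proof** Let $\phi=v/Z$, which is bounded on the support of $\mu$, and let $I=\int v\phi\,d\mu=\int\phi^2Z\,d\mu$. The reproducing property and the inequality $2\phi(x)\phi(z)\le\phi(x)^2+\phi(z)^2$ give

$$I^2\le\|v\|_\sigma^2\iint\phi(x)\phi(z)k_\sigma(x,z)\,d\mu(x)\,d\mu(z)\le\|v\|_\sigma^2\,I.\qquad\blacksquare$$

Put

$$\Gamma=(4/3)^{n/2},\qquad V(\sigma)=\Big(1+\frac{11R_X^2}{n\sigma^2}\Big)^{n/2}.$$

**Lemma 2** *For every $z$ and every unit vector $\eta$,*

$$H(z)\le\Gamma,\qquad\int e^{\langle\eta,x-z\rangle^2/(2\sigma^2)}\,W(x,z)\,d\mu(x)\le\tfrac32\Gamma. \tag{8}$$

*Moreover,*

$$\int|x-z|^2d\Pi\le n\sigma^2,\qquad\int|x-z|^4d\Pi\le16n^2\sigma^4,\qquad\int\frac{d\mu}Z\le V(\sigma). \tag{9}$$

**Proof** Apply Lemma 1 to the functions in (7). Taking all $b_i=1/2$ gives $H\le\Gamma$. Taking $\eta_1=\eta$ and changing $b_1$ to $1/4$ multiplies the bound by $\sqrt{12/7}<3/2$. This proves (8).

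Let $\xi=|x-z|^2/\sigma^2$. Taking all $b_i=1/4$ and integrating over $z$ gives $\int e^{\xi/2}d\Pi\le(16/7)^{n/2}\le e^{n/2}$. By Jensen's inequality, $\int\xi\,d\Pi\le n$. Also $\Pi(\xi>n+s)\le e^{-s/2}$, so $(\int\xi^2d\Pi)^{1/2}\le n+\sqrt8\le4n$.

Last, take $z=0$ and all $b_i=1/(1+s)$, where $s=4R_X^2/(n\sigma^2)$. Since $|x|\le R_X$ and $b_i(2-b_i)\ge b_i$,

$$\int\frac{d\mu}Z\le\big((1+s)e^{s/(1+s)}\big)^{n/2}\le(1+es)^{n/2}\le V(\sigma).$$

Here we used $e^\theta\le1+(e-1)\theta$ on $[0,1]$. $\blacksquare$

We can now bound the distance between $f_\sigma$ and $Pf_\rho$.

**Lemma 3** *We have $\mathbb E\|f_\sigma-Pf_\rho\|^2\le4V(\sigma)/m$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\|f_\sigma-Pf_\rho\|^2\le S(\sigma):=\frac{51\,V(\sigma)\log(4/\delta)}m.$$

**Proof** Write $V=V(\sigma)$, $U=\frac1m\sum_i y_iW(\cdot,x_i)$ and $U'=\frac1m\sum_i W(\cdot,x_i)$. Their means are $Pf_\rho$ and $1$. Since $U=f_\sigma U'$ and $|f_\sigma|\le1$,

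$$|f_\sigma-Pf_\rho|\le|U-Pf_\rho|+|U'-1|. \tag{10}$$

As $W\le1/Z$, we have $\mathbb E\|W(\cdot,x_i)\|^2\le\int Z^{-1}d\mu\le V$. This proves the first claim.

For the second, use Bernstein's inequality in a Hilbert space (Smale & Zhou 2007, Lemma 2). It states that the average of $m$ independent copies of $\zeta$, with $\|\zeta\|\le B$, is within

$$2B\ell/m+\sqrt{2\ell\,\mathbb E\|\zeta\|^2/m}$$

of its mean with probability at least $1-2e^{-\ell}$.

Let $\ell=\log(4/\delta)$ and $E=\{Z\ge\ell/m\}$. Lemma 1 with $v=k_\sigma(\cdot,x_i)$ gives $\|W(\cdot,x_i)\mathbf 1_E\|^2\le m/\ell$. So with probability at least $1-\delta$, both terms on the right of (10), restricted to $E$, have norm at most $(2+\sqrt2)\sqrt{V\ell/m}$. Off $E$ we use $|f_\sigma-Pf_\rho|\le2$ and $\mu(E^c)\le V\ell/m$. Finally, $4(2+\sqrt2)^2+4<51$. $\blacksquare$

## Error Bound for Parzen Windows

It remains to compare $Pf_\rho$ with $f_\rho$. We interpolate between $L^2(\mu)$ and $\mathcal H_k$, a standard use of the source condition (Smale & Zhou 2003). A single interpolation loses a factor $n^{2r}$ when $r<1/2$. To recover it, we interpolate separately on each level set of $H$. By (8), a hub of nearly maximal influence acts over a distance of order $\sigma$ in any given direction, rather than $\sigma\sqrt n$.

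For $r=1/2$, put $A(\sigma)=8R^2n\sigma^2$. For $r<1/2$, put

$$A(\sigma)=R^2\,\Gamma^{1-2r}\min\big\{8(n\sigma^2)^{2r},\ c_r(\sigma^2+4n^2\sigma^4)^{2r}\big\},$$

where $c_r=16\sum_{j\ge0}(j+3)^{2r}e^{-(1-2r)j}$.

**Lemma 4** *If $\rho\in\mathcal P$, then $\|Pf_\rho-f_\rho\|^2\le A(\sigma)$.*

**Proof** Suppose a seminorm $Q$ on $L^2(\mu)$ satisfies $Q(f)^2\le a\|f\|^2$ for all $f$, and $Q(v)^2\le b\|v\|_k^2$ for $v\in\mathcal H_k$. In (2) write $g=g_1+g_2$, where $g_2$ is the component on the eigenvalues of $L_k$ larger than $\lambda=b/a$. Then $\|L_k^rg_1\|\le\lambda^r\|g_1\|$, and $L_k^rg_2$ has a version of $\mathcal H_k$ norm at most $\lambda^{r-1/2}\|g_2\|$. Hence

$$Q(f_\rho)^2\le a^{1-2r}b^{2r}(\|g_1\|+\|g_2\|)^2\le2R^2a^{1-2r}b^{2r}. \tag{11}$$

By Jensen's inequality,

$$\|Pf-f\|^2\le Q(f)^2:=\int(f(x)-f(z))^2d\Pi.$$

For this $Q$ we may take $a=4\Gamma$ by (8), and $b=2n\sigma^2$ by (5) and (9). This proves the case $r=1/2$ and the first bound in the minimum.

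Now let $r<1/2$. Put $\bar H=\max(1,H)$, so that $\int\bar H\,d\mu\le2$. The sets

$$E_j=\{z:\Gamma e^{-j-1}<\bar H(z)\le\Gamma e^{-j}\},\qquad j\ge0,$$

partition $\mathbb R^n$. Let $Q_j^2$ be the part of $Q^2$ with $z\in E_j$. If $E_j$ is nonempty, then $\Gamma e^{-j}\ge1$, so

$$Q_j(f)^2\le4\Gamma e^{-j}\|f\|^2.$$

Let $\|v\|_k\le1$, and let $\eta_z$ be the direction of $\nabla v(z)$, or a fixed unit vector if the gradient vanishes. Put $\psi=\langle\eta_z,x-z\rangle^2/(2\sigma^2)$. Taylor's formula and (5) give

$$(v(x)-v(z))^2\le8\sigma^2\psi+6|x-z|^4.$$

Since $\psi\le j+e^{\psi-j-1}$, (8) shows that for $z\in E_j$,

$$\int\psi\,W(x,z)\,d\mu(x)\le jH(z)+\tfrac32\Gamma e^{-j-1}\le jH(z)+\tfrac32\bar H(z).$$

Integrating over $E_j$ and using (9),

$$Q_j(v)^2\le8(j+3)\sigma^2+96n^2\sigma^4\le8(j+3)(\sigma^2+4n^2\sigma^4).$$

Apply (11) to each $Q_j$ and sum over $j$. $\blacksquare$

**Lemma 5** *For every $\rho\in\mathcal P$, $m\ge1$ and $\sigma>0$, with probability at least $1-\delta$,*

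$$\int(f_\sigma-f_\rho)^2d\mu\le2\big(S(\sigma)+A(\sigma)\big).$$

*The expectation of the left side is at most $8V(\sigma)/m+2A(\sigma)$.*

**Proof** Combine Lemmas 3 and 4 by the triangle inequality. $\blacksquare$

## Discussion

The term $S$ decreases with $\sigma$ and the term $A$ increases. The balance is therefore set by the width, and no regularization parameter is involved. To state it, define

$$\Theta=\max\{1,\ \Gamma^{1-2r}n^{-2r}\},\qquad\Psi_\nu=\min\{1,\ \Theta\,m^{-4r/(\nu+4r)}\}.$$

**Theorem 6** *Let $\sigma^*=4R_X\,n^{-1/2}m^{-1/(n+4r)}$. There is a constant $C$, depending only on $r,R,R_X$, such that for all $m,n\ge1$ and $\rho\in\mathcal P$, with probability at least $1-\delta$,*

$$\mathcal E(\sigma^*)^2\le\int(f_{\sigma^*}-f_\rho)^2d\mu\le C\,\Psi_n\log(4/\delta).$$

*The expectation of the integral is at most $C\Psi_n$.*

**Proof** The integral never exceeds $4$, so assume $\Psi_n<1/4$. With $M=m^{1/(n+4r)}$, this means $M^{4r}>4\Theta$, and in particular $M>2$. Then $V(\sigma^*)=(1+11M^2/16)^{n/2}\le M^n$, so

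$$V(\sigma^*)/m\le M^{-4r}\le\Psi_n.$$

If $r=1/2$, then $A(\sigma^*)=128R^2R_X^2\Psi_n$. If $r<1/2$, the inequality $M^{4r}>\Theta$ gives

$$(n\sigma^*)^2=16R_X^2\,n/M^2\le16R_X^2\,n^2\,\Gamma^{-(1-2r)/(2r)},$$

which is bounded uniformly in $n$. Hence $A(\sigma^*)$ is at most a constant times $\Gamma^{1-2r}n^{-2r}M^{-4r}\le\Psi_n$. Now use Lemma 5 and (1). $\blacksquare$

For $r=1/2$ the targets are Lipschitz and $\Theta=1$, so we recover the classical rate $m^{-2/(n+2)}$. For $r<1/2$ the factor $\Theta$ is exponential in $n$. Since the exponent of $m$ is only about $4r/n$, this factor has a large effect on the required sample size. The next section shows that it cannot be reduced by more than a constant.

## Worst-Case Examples

We build distributions in the unit ball on which narrow windows fail because of label noise, and wider windows fail because of hubs.

**Parameters.** Fix an integer $q\ge2$ and let $\nu$ be $n$ or $n-1/q$. We choose four constants in this order: a small $\kappa\le1/100$, a small $\alpha\le\min(R,1/200)$, a large $M_*\ge16$, and a large $m_*$. Each depends only on $r,R,q$ and the earlier ones. In the proofs of this section, $C$ depends only on $r$ and $q$. For $m\ge m_*$, put

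$$M=m^{1/(\nu+4r)},\qquad\Lambda=\max\big\{1,\ \min(\Theta^{1/(4r)},M/M_*)\big\},$$

except that $\Lambda=1$ if $n\le4$. Put

$$\sigma_0=\frac\kappa{M\sqrt n},\qquad\sigma_1=\Lambda\sigma_0,\qquad h=\sigma_1\sqrt n,\qquad a=\alpha(\Lambda/M)^{2r}.$$

Then $\sigma_0\le h\le\kappa$ and $a\le\alpha$. Since $\Lambda^{4r}\le\Theta\le\Gamma$, and $\Theta<2$ for $n\le4$, the definitions give

$$a\ge\frac\alpha{M_*}\sqrt{\Psi_\nu},\qquad\alpha^2M^\nu\le ma^2\le\Gamma M^\nu. \tag{12}$$

As $M^\nu\ge m^{1/5}$, the choice of $m_*$ makes $ma^2$ as large as we need, and at least $1$. If $\Lambda>1$, then

$$n\ge5,\qquad M>M_*,\qquad h\le1/M_*,\qquad(\Lambda\sqrt n)^{4r}\le\Gamma^{1-2r}. \tag{13}$$

When $\Lambda>1$, let $d=n-4$. Call a closed subinterval of $[\sigma_0,\sigma_1]$ *short* if the ratio of its endpoints is at most $(1+d^{-1/2})^{1/2}$. Since $\log\Lambda\le Cn$, some number $J_0\le Cn^{3/2}$ of short intervals cover $[\sigma_0,\sigma_1]$. When $\Lambda=1$, put $J_0=0$.

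Let $I_1,\dots,I_J$ be any short intervals, with $0\le J\le J_0$ and right endpoints $\beta_j$. Put $I_0=[\sigma_1,\infty)$.

**Input distribution.** Write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$. The measure $\mu$ is uniform on each of the following pieces.

- A finite *grid* in $\{|t|\le1/8,\ |u|\le1/4\}$, specified later, of mass $1/4$.
- The cube $X_0=\{(1/2,\ \sigma_1\varepsilon/3):\varepsilon\in\{-1,1\}^{n-1}\}$, of mass $1/4$.
- For $1\le j\le J$, the sphere $X_j=\{(-1/2,u):|u-u_j|=\beta_j\sqrt{d/3}\}$, of mass $1/(8J)$.
- For $1\le j\le J$, the hub $z_j=(-1/2+\sigma_0,\ u_j)$, of mass $1/(8J\Gamma)$.
- The hub $z_0=(1/2+h/6,\ 0)$, which has the remaining mass, at least $1/4$.

The centers satisfy $|u_j|\le1/4$ and are at least $M_*^{-1/2}$ apart. By comparison of volumes there is room for $(\sqrt{M_*}/4)^{n-1}$ such centers, which exceeds $J_0$ when $M_*$ is large.

**Target.** Let $p_0$ be the multiple of $t^q(t^2-\frac14)(t+\frac12-\sigma_0)$ that equals $1$ at $t=\frac12+\frac h6$. Let $p_1$ be the multiple of $t^q(t^2-\frac14)(t-\frac12-\frac h6)$ that equals $1$ at $t=-\frac12+\sigma_0$. If $J=0$, take $p_1=0$ instead.

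The coefficients of $p_0$ and $p_1$ are bounded by $C/h$ and $C/\sigma_0$ respectively. So there is $c_0\in(0,1)$, depending only on $q$, such that

$$\omega:=(c_0\sigma_0/\Gamma)^{1/q}\le1/8,\qquad|p_0(t)|,\ |p_1(t)|\le10^{-3}/\Gamma\quad\text{for }|t|\le\omega.$$

Define

$$f_\rho(x)=a\,e^{-|x|^2}\big(-1+200p_0(t)+200p_1(t)\big). \tag{14}$$

**Lemma 7** *If the grid lies in $\{|t|\le\omega\}$, then $\mu$ and (14) define a distribution in $\mathcal P$. We have $f_\rho\ge70a$ at the hubs, and $-2a\le f_\rho\le-a/5$ on the rest of the support.*

**Proof** The bracket in (14) equals $199$ at the hubs and $-1$ on each $X_j$. On the grid it lies in $[-1.4,-0.6]$. Since $1/e\le e^{-|x|^2}\le1$, the stated bounds follow, and $|f_\rho|\le1$ on the support.

We check (2) term by term, using (4) and (6). The function $e^{-|x|^2}$ has both norms in (4) at most $1$. The function $v_0=e^{-|x|^2}p_0$ has $\|v_0\|\le1$ and $\|v_0\|_k\le C/h$. If $J\ge1$, the function $v_1=e^{-|x|^2}p_1$ has

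$$\|v_1\|^2\le\frac1{8\Gamma}+\frac{10^{-6}}{\Gamma^2}\le\frac1\Gamma,\qquad\|v_1\|_k\le\frac{C\Lambda\sqrt n}h.$$

By (4) and (13), both $\|L_k^{-r}v_0\|$ and $\|L_k^{-r}v_1\|$ are at most $Ch^{-2r}$. Thus $\|L_k^{-r}f_\rho\|\le Cah^{-2r}=C\alpha\kappa^{-2r}$, which is at most $R$ for small $\alpha$. $\blacksquare$

**Lemma 8** *For the distribution of Lemma 7, with probability at least $0.99$,*

$$\mathcal E(\sigma)\ge\frac a{80(J+1)}\quad\text{for all }\sigma\in I_0\cup I_1\cup\dots\cup I_J.$$

**Proof** Fix $j$ and $x\in X_j$. Let

$$w_\sigma(x')=\frac{k_\sigma(x,x')}{k_\sigma(x,z_j)},\qquad\bar w=\sup_{\sigma\in I_j}w_\sigma.$$

Split the pairs $(x',y)$ into four sets, according to the sign of $y$ and whether $|x-x'|\le|x-z_j|$. On each set the functions $yw_\sigma(x')$, $\sigma\in I_j$, are totally ordered, so their subgraphs have VC dimension at most one. For such a class, the expected uniform deviation of sample means is at most an absolute constant times $m^{-1/2}$ times the $L^2$ norm of an envelope (van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1).

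Now $F_\sigma(x)$ has the sign of $\sum_i y_iw_\sigma(x_i)$. So if $\int f_\rho w_\sigma\,d\mu\ge\gamma>0$ for all $\sigma\in I_j$, Markov's inequality gives

$$\Pr\{F_\sigma(x)\le0\text{ for some }\sigma\in I_j\}\le\frac{C\|\bar w\|}{\gamma\sqrt m}. \tag{15}$$

*The cube.* Let $j=0$. On the support outside $X_0$ we have $\bar w\le1$. On $X_0$ we have $\bar w\le\max(1,w_{\sigma_1})$. If $x,x'\in X_0$ have sign vectors $\varepsilon,\varepsilon'$, then

$$w_{\sigma_1}(x')=\exp\big(\tfrac19(2\langle\varepsilon,\varepsilon'\rangle-(n-1)+n/4)\big).$$

Since $\cosh(4/9)\le e^{8/81}$, its mean square over $X_0$ is at most

$$\exp\big((n-1)(\tfrac8{81}-\tfrac29+\tfrac1{18})+\tfrac1{18}\big)\le2.$$

Hence $\|\bar w\|\le2$, and $\int f_\rho w_\sigma\,d\mu\ge70a/4-4a\ge a$. The probability in (15) is at most $C/(a\sqrt m)$.

*The spheres.* Let $j\ge1$ and $\sigma\in I_j$. Put $s=\beta_j^2d/(3\sigma^2)$, so that $0\le s-d/3\le\sqrt d/3$. Then $|x-z_j|^2/\sigma^2\le s+1\le n$, and so $\bar w\le e^n$.

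For $x'\in X_j$, let $T$ be the cosine of the angle between $x$ and $x'$ at the center of the sphere. Then $w_\sigma(x')\le e^{1+s(2T-1)}$. For uniform $x'$, the density of $T$ is at most $\sqrt{(n-1)/(2\pi)}\,(1-T^2)^{d/2}$. With $\theta=T-1/2$, Taylor's formula gives

$$\log(1-T^2)\le\log\tfrac34-\tfrac43\theta-\theta^2.$$

So the mean of $w_\sigma$ over $X_j$ is at most

$$e\sqrt{\frac{n-1}{2\pi}}\Big(\frac34\Big)^{d/2}\int_{\mathbb R}e^{2(s-d/3)\theta-d\theta^2/2}\,\mathrm d\theta\le e^{11/9}\sqrt{\frac{n-1}d}\,\frac{16}{9\Gamma}\le\frac{14}\Gamma.$$

The spheres have radius at most $h\le1/M_*$. Every support point outside $X_j$ that is not a hub is therefore at distance at least $\frac12M_*^{-1/2}$ from $x$. Since $\sigma^2\le1/(nM_*^2)$, at such points $w_\sigma\le e^{n-nM_*/4}\le1/(J\Gamma)$ for large $M_*$. Dropping the positive terms from hubs other than $z_j$,

$$\int f_\rho w_\sigma\,d\mu\ge\frac{70a}{8J\Gamma}-2a\Big(\frac{14}{8J\Gamma}+\frac1{J\Gamma}\Big)\ge\frac a{J\Gamma}.$$

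By (12) and (13), $a\sqrt m\ge\alpha M_*^{n/4}$. The probability in (15) is thus at most $CJ\Gamma e^n/(\alpha M_*^{n/4})$.

*All pieces together.* Integrate (15) over $x\in X_j$, apply Markov's inequality, and sum over $j$. Outside an event of probability

$$\frac C{a\sqrt m}+\frac{CJ^2\Gamma e^n}{\alpha M_*^{n/4}},$$

at least half of each $X_j$ has $F_\sigma>0$ for all $\sigma\in I_j$. Since $J\le Cn^{3/2}$, this probability is below $0.01$ for large $M_*$ and $m_*$, uniformly in $n$. As $f_\rho\le-a/5$ on each $X_j$, the claim follows. $\blacksquare$

**Lemma 9** *Suppose the grid has $N=\lceil ma^2\rceil$ points, at least $\Delta=3\kappa/M$ apart. Let the target be any function with values in $[-1,1]$ that satisfies $-2a\le f_\rho\le-a/5$ on the grid. Then, with probability at least $1/40$, we have $\mathcal E(\sigma)\ge a/800$ for all $\sigma\le\sigma_0$.*

**Proof** For a grid point $x$, let $Y_x=\sum_i y_i\mathbf 1\{x_i=x\}$. The expected number of samples at $x$ is $s=m/(4N)$, and $1/(8a^2)\le s\le1/(4a^2)$. Therefore

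$$|\mathbb EY_x|\le2as\le\sqrt s,\qquad0.99s\le\operatorname{Var}Y_x\le s,\qquad\mathbb E|Y_x|\le\sqrt{2s}.$$

The third absolute central moments of the summands add up to at most $8s$. Let $\Phi$ be the standard normal distribution function. For small $\alpha$, the Berry–Esseen theorem gives

$$\Pr\{Y_x>\sqrt s/2\}\ge1-\Phi(1.51)-C/\sqrt s\ge0.06.$$

At most $(2l+3)^n$ grid points have distance from $x$ in $[l\Delta,(l+1)\Delta)$. Since $\Delta^2=9n\sigma_0^2$, summing over the other grid points gives

$$\sum_{x'\ne x}k_{\sigma_0}(x,x')\le\sum_{l\ge1}\big((2l+3)e^{-9l^2}\big)^n\le10^{-3}.$$

By Markov's inequality, $\sum_{x'\ne x}|Y_{x'}|k_{\sigma_0}(x,x')\le\sqrt s/4$ with probability at least $0.99$.

Samples off the grid are at distance at least $1/4$ from $x$. For $\sigma\le\sigma_0$ their total weight is at most $m\,e^{-nM^2/(16\kappa^2)}$. This is at most $1$, because $\log m\le3n\log M$, and $1\le\sqrt s/4$.

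Thus, with probability at least $1/20$, $F_\sigma(x)>0$ for all $\sigma\le\sigma_0$. The fraction of grid points with this property has mean at least $1/20$, so it is at least $1/40$ with probability at least $1/40$. On that event $\mathcal E(\sigma)\ge\frac a5\cdot\frac14\cdot\frac1{40}$ for all $\sigma\le\sigma_0$. $\blacksquare$

**Theorem 10** *(a) There is $c=c(r,R)>0$ such that, for all $m,n\ge1$ and $\sigma>0$, some $\rho\in\mathcal P$ satisfies*

$$\Pr\big\{\mathcal E(\sigma)\ge c\sqrt{\Psi_n}\big\}\ge c.$$

*(b) For every integer $q\ge2$ there is $c=c(r,R,q)>0$ such that, for all $m,n\ge1$, some $\rho\in\mathcal P$ satisfies*

$$\Pr\Big\{\inf_{\sigma>0}\mathcal E(\sigma)\ge c\,n^{-3/2}\sqrt{\Psi_{n-1/q}}\Big\}\ge c.$$

*For $r=1/2$ the factor $n^{-3/2}$ can be omitted.*

**Proof** If $m<m_*$, let $\mu$ be a point mass and $f_\rho=\min(R,1/2)$. With probability at least $4^{-m_*}$ all labels are $-1$, and then $\mathcal E(\sigma)=\min(R,1/2)$ for every $\sigma$. So assume $m\ge m_*$.

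We first check that the grid of Lemma 9 fits. Space the $t$ coordinates by $\Delta$, and use a maximal $\Delta$-separated set for $u$. This shows that $\{|t|\le\omega',\ |u|\le1/4\}$ contains a $\Delta$-separated set of size at least

$$\frac{2\omega'}\Delta\,(4\Delta)^{-(n-1)}=8\omega'\Big(\frac M{12\kappa}\Big)^n. \tag{16}$$

By (12), $N\le2\Gamma M^\nu$. If $\nu=n$ and $\omega'=1/8$, then (16) is at least $N$. If $\nu=n-1/q$ and $\omega'=\omega$, then (16) is at least

$$8\Big(\frac{c_0\kappa}{\Gamma\sqrt n}\Big)^{1/2}(12\kappa)^{-n}M^\nu.$$

This is also at least $N$, for every $n\ge1$, once $\kappa$ is small.

(a) Take $\nu=n$ and $q=2$. If $\sigma\le\sigma_0$, use $J=0$, a grid as in Lemma 9 with $|t|\le1/8$, and the target $-ae^{-|x|^2}$. This target satisfies (2) by (4), and Lemma 9 applies.

If $\sigma>\sigma_0$, let the grid be the origin and use the target (14). Take $J=0$ if $\sigma\ge\sigma_1$. Otherwise take $J=1$ and $I_1=\{\sigma\}$. Then Lemmas 7 and 8 apply.

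In every case $\mathcal E(\sigma)\ge a/800$ with probability at least $1/40$. Now use (12).

(b) Take $\nu=n-1/q$, a grid as in Lemma 9 with $|t|\le\omega$, the $J=J_0$ covering intervals, and the target (14). Lemmas 7, 8 and 9 all apply. With probability at least $1/40-1/100$, we have $\mathcal E(\sigma)\ge a/(800(J_0+1))$ for every $\sigma>0$. Use (12) and $J_0\le Cn^{3/2}$. If $r=1/2$, then $\Lambda=1$ and $J_0=0$. $\blacksquare$

Theorems 6 and 10(a), with (1), give

$$\inf_\sigma\sup_{\rho\in\mathcal P}\mathbb E\|f_\sigma-f_\rho\|^2\asymp\Psi_n,\qquad\inf_\sigma\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal E(\sigma)\asymp\sqrt{\Psi_n},$$

with constants depending only on $r,R,R_X$. For $r=1/4$ we have $\Theta\asymp(4/3)^{n/4}n^{-1/2}$, which gives the formula in the abstract.

Let $m(\epsilon)$ be the least sample size at which some width has worst-case expected squared error at most $\epsilon$. For all $\epsilon$ below a constant that does not depend on $n$, it follows that

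$$\log m(\epsilon)=\Big(1+\frac n{4r}\Big)\Big(\log\frac\Theta\epsilon+O(1)\Big).$$

For fixed $\epsilon$, this is linear in $n$ when $r=1/2$ and quadratic in $n$ for every $r<1/2$.

Part (b) applies to any rule for choosing the width, even one that knows $\rho$. Since $q$ is arbitrary, no such rule improves the worst-case exponent $4r/(n+4r)$. Also, for $r=1/4$ and every $m\le(4/3)^{n^2/4}n^{-n/2}$, there is a distribution in $\mathcal P$ on which all widths have excess error at least $cn^{-3/2}$, with probability at least $c$. By (3), RLS gets below that level with $O(n^{12})$ samples.

## Summary

We have determined the worst-case error of Gaussian Parzen Windows under the source condition, up to factors independent of sample size and dimension. The result covers the squared error of the normalized function and the excess error of the classifier. At the exponent $r=1/4$ used by Zhang, Peng, and Riedel, it replaces a bound that does not vanish by the exact order $\min\{1,(4/3)^{n/4}n^{-1/2}m^{-1/(n+1)}\}$.

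The examples explain the gap between Parzen Windows and RLS. When $r<1/2$, the target may change sign on a set of exponentially small mass, and that set can outvote a fixed fraction of the data.

For widths chosen from the data, our lower bound has $n-1/q$ in place of $n$, and for $r<1/2$ it loses a factor $n^{3/2}$. We do not know whether these two losses can be removed.

## References

Aldaz, J. M. 2018. Kissing numbers and the centered maximal operator. arXiv:1811.10478.

Conn, D., and Li, G. 2019. An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics* 46:735–764.

Cucker, F., and Smale, S. 2002. Best choices for regularization parameters in learning theory: On the bias-variance problem. *Foundations of Computational Mathematics* 2:413–428.

Devroye, L., and Krzyżak, A. 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference* 23:71–82.

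Döring, M.; Györfi, L.; and Walk, H. 2015. Exact rate of convergence of kernel-based classification rule. In *Challenges in Computational Statistics and Data Mining*. Springer.

Györfi, L.; Kohler, M.; Krzyżak, A.; and Walk, H. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kohler, M., and Krzyżak, A. 2007. On the rate of convergence of local averaging plug-in classification rules under a margin condition. *IEEE Transactions on Information Theory* 53:1735–1742.

Leinster, T., and Roff, E. 2021. The maximum entropy of a metric space. *Quarterly Journal of Mathematics* 72. arXiv:1908.11184.

Meckes, M. W. 2015. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Analysis* 42:549–572.

Nadaraya, E. A. 1964. On estimating regression. *Theory of Probability and Its Applications* 9:141–142.

Pan, Z.-W.; Xiang, D.-H.; Xiao, Q.-W.; and Zhou, D.-X. 2008. Parzen windows for multi-class classification. *Journal of Complexity* 24:606–618.

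Parzen, E. 1962. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33:1065–1076.

Radovanović, M.; Nanopoulos, A.; and Ivanović, M. 2010. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11:2487–2531.

Smale, S., and Zhou, D.-X. 2003. Estimating the approximation error in learning theory. *Analysis and Applications* 1:17–41.

Smale, S., and Zhou, D.-X. 2007. Learning theory estimates via integral operators and their approximations. *Constructive Approximation* 26:153–172.

Steinwart, I., and Christmann, A. 2008. *Support Vector Machines*. Springer.

Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics* 5:595–620.

van der Vaart, A. W., and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.

Watson, G. S. 1964. Smooth regression analysis. *Sankhyā A* 26:359–372.

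Zavatone-Veth, J. A., and Pehlevan, C. 2024. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

Zhang, P.; Peng, J.; and Riedel, N. 2005. Finite sample error bound for Parzen Windows. In *Proceedings of AAAI-05*.
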